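# HOW SMALL CAN A LEARNWARE SPECIFICATION BE? A DEPTH THRESHOLD FOR FINE-TUNED RELU NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learnware is retrieved through its *specification*, a summary written before any user task is known. The Parameter Vector (PAVE) specification is a low-rank fine-tuning update, and its existing justification linearizes the network. We determine how long any specification must be without that linearization. We consider bias-free ReLU networks of width $n$, input dimension $d$ and fixed depth, with bounded pre-trained operator norms, updates of Euclidean norm at most one, and the hinge loss.

Our main theorem applies to **every** sufficiently wide such network that has at least two hidden layers and whose first two layers are dense, as Gaussian layers are. For small $\epsilon$ and $d\ge n+\epsilon^{-2}$, identifying an $\epsilon$-best of just two models requires, in the worst case, model specifications of $\Omega(n/(\epsilon^2\log n))$ bits and task specifications of $\Omega(n/\log n)$ bits. A low-rank parameter vector attains the first bound up to logarithmic factors. In contrast, $\mathrm{poly}(1/\epsilon)$ bits suffice at any width for the linearization of the same network, and for networks with one hidden layer. For two hidden layers and fixed $\epsilon$, we show that $O(n\log\log n/\log n)$ bits suffice.

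## 1 INTRODUCTION

A learnware pairs a trained model with a specification (Zhou, 2016; Zhou and Tan, 2024). Suppose that many developers fine-tune a common pre-trained network and submit the results to a **Learnware Dock System (LDS)**. A user later submits a specification of her task, and the LDS recommends a model by comparing specifications. How short can these summaries be if the recommendation is to be reliable? Must they grow with the networks they describe? How much must the user reveal?

Shi et al. (2026), following Tan et al. (2025), study the **PAVE** specification. It records a fine-tuning update in the form $\mathbf{BA}$, where $\mathbf A$ is random and shared, and it stores only the $n\times r$ matrices $\mathbf B$. They connect PAVE to kernel mean embeddings under a neural tangent kernel (NTK) assumption, and show that discarding $\mathbf A$ nearly preserves cosines. These results do not say what length identification requires. Indeed, if the models were linear in their updates, a random projection of width-independent size would suffice, and PAVE would be far too long.

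We show that for nonlinear deep networks the low-rank size is the right one. The table gives the optimal number of bits in a model specification for worst-case regret $\epsilon$. Depth, norm bounds and the number of candidates are fixed, $n$ is large and $\epsilon$ is small.

| Models | Bits |
|---|---|
| Tangent models of any network | at most $\mathrm{poly}(1/\epsilon)$ |
| One hidden layer | at most $\mathrm{poly}(1/\epsilon)$ |
| Dense, two hidden layers, fixed $\epsilon$ | $\Omega(n/\log n)$ and $O(n\log\log n/\log n)$ |
| Dense, two or more hidden layers, $d\ge n+\epsilon^{-2}$ | $n/\epsilon^2$ up to logarithmic factors |

Our contributions are the following.

- We prove a nearly linear lower bound in the width, for arbitrary encoders and comparison rules. It holds for each dense pre-trained network separately, so it does not rely on specially designed weights.
- We show that the $\mathbf B$ matrices of rank $\lceil\epsilon^{-2}\rceil$ attain the model-side bound up to logarithms. For two hidden layers, we show that the logarithm in the lower bound is needed, up to a factor $\log\log n$.
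- We give width-independent specifications for one hidden layer, which places the threshold exactly at the second hidden layer.

## 2 Problem Setup

Let $\sigma(t)=\max(t,0)$. A network with $L$ hidden layers computes
$$f(x,\theta)=\langle w,h_L\rangle,\qquad h_0=x,\qquad h_l=\sigma(W_lh_{l-1}),$$
where $W_1\in\mathbb R^{n\times d}$ and $W_2,\dots,W_L\in\mathbb R^{n\times n}$. The pre-trained parameters $\theta_0=(W^0_1,\dots,W^0_L,w^0)$ are public. We always assume that they are **$K$-bounded**: every operator norm $\|W_l^0\|$, and $\|w^0\|$, is at most $K$, where $K\ge1$.

A *model* is $f(\cdot,\theta_0+\tau)$, where the parameter vector $\tau=(\Delta_1,\dots,\Delta_L,\delta)$ satisfies $\sum_l\|\Delta_l\|_F^2+\|\delta\|^2\le1$. Its *tangent model* is $f(x,\theta_0)+\langle\tau,\nabla_\theta f(x,\theta_0)\rangle$, with $\sigma'(0)=0$. A *task* is a distribution $P$ of pairs $(x,y)$ with $\|x\|\le1$ and $y=\pm1$. The risk is
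$$\mathcal L_P(\tau)=\mathbb E_P\,\sigma\big(1-yf(x,\theta_0+\tau)\big).$$

Identification has three stages, all with access to a shared random seed.

1. Each of $N\ge2$ developers encodes a parameter vector $\tau_i$ as a model specification.
2. The user encodes her task $P$ as a task specification.
3. The LDS reads the specifications and selects an index $\hat\imath$.

Specifications are bit strings of fixed length. The procedure is an **$(\epsilon,N)$-scheme** if, for all $\tau_1,\dots,\tau_N$ and $P$,
$$\Pr\big[\mathcal L_P(\tau_{\hat\imath})\le\min_i\mathcal L_P(\tau_i)+\epsilon\big]\ge2/3 .$$
The encoders and the selection rule are unrestricted and may be randomized. Duplicating a candidate turns an $(\epsilon,N)$-scheme into an $(\epsilon,2)$-scheme.

We call $\theta_0$ **$K$-dense** if $L\ge2$ and at least $n/K$ first-layer neurons $i$ satisfy
$$\|\text{row }i\text{ of }W_1^0\|_2\ge1/K,\qquad \|\text{column }i\text{ of }W_2^0\|_1\ge\sqrt n/K .$$
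Later layers need only be $K$-bounded. For example, when $d\ge n$, independent Gaussian weights of variance $1/\text{fan-in}$ are $3$-bounded and $3$-dense with probability tending to one.

Throughout, $0<\epsilon\le1/2$, $\log$ has base two, and $\circ$ is the entrywise product. Positive constants $c,C$ and implied constants depend only on $K$ and $L$. Constants $C_\epsilon$ may also depend on $\epsilon$.

## 3 Methodology

Section 3.1 gives the lower bound, Section 3.2 the low-rank upper bound, and Section 3.3 the results on small depth. Complete proofs are in Appendices A and B.

### 3.1 A Lower Bound for Every Dense Network

If the user contributes a sign $U_i$ to a first-layer neuron and the developer contributes a sign $V_i$, the neuron outputs
$$\sigma(U_i+V_i)=\tfrac12(1+U_i+V_i+U_iV_i).\tag{1}$$
The second layer therefore sees $U\circ V$, which neither party knows. We hide a vector $g$ in the correlations between $U$ and $V$, in such a way that the pre-trained second layer recovers it. We then draw its entries from one of two laws that a ReLU can distinguish.

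**Lemma 1.** *For every integer $k\ge2$ there are symmetric distributions $\pi_+,\pi_-$ on $[-k,k]$ that have equal moments up to order $k$, have second moment at most $6$, and satisfy $\mathbb E_{\pi_+}\sigma-\mathbb E_{\pi_-}\sigma\ge1/120$.*

A short message cannot distinguish these laws, because its effect on the receiver is a slowly growing analytic function of the correlations.

**Lemma 2.** *Let $s\ge0$, let $\mu:\{\pm1\}^I\to[0,2^s]$ have mean at most one, and let $\psi:\{\pm1\}^I\to[-1,1]$. For independent uniform $U,V$, put*
$$H(z)=\mathbb E\Big[\mu(V)\psi(U)\prod_{i\in I}(1+z_iU_iV_i)\Big].$$
*If $z\in[-\frac12,\frac12]^I$ and $\zeta\in\mathbb C^I$ with $\|\zeta\|_\infty\le\frac12$, then $|H(z+\zeta)|\le2^{4s\|\zeta\|_\infty^2}$.*

These lemmas, with $k$ of order $\log n$, lead to our main result.

**Theorem 3.** *There are $\epsilon_0\in(0,\frac12]$, $c>0$ and $n_0$, depending only on $K$ and $L$, with the following property. Let $\theta_0$ be any $K$-dense network of width $n\ge n_0$, let $\epsilon\le\epsilon_0$, and put*
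$$r=\max\big\{1,\ \min\{\lfloor\epsilon_0^2/\epsilon^2\rfloor,\ d-n\}\big\}.$$
*Every $(\epsilon,2)$-scheme for $\theta_0$ satisfies both of the following.*

*(a) Model specifications have at least $c\,nr/\log n$ bits, even if the LDS is given the task in full.*

*(b) Task specifications have at least $c\,n/\log n$ bits, even if the LDS is given both models in full. Moreover, there is a random single-example task, of entropy at most $n$, whose mutual information with its specification, given the seed, is at least $c\,n/\log n$.*

### 3.2 Near-Optimality of the Low-Rank Size

For upper bounds it is enough to treat one input. A *point sketch of error $\epsilon$* consists of a message computed from $\tau$ and a message computed from $x$, using the shared seed. From these the LDS must estimate the model's output at $x$ within $\epsilon$, with probability at least $2/3$.

**Lemma 4.** *A point sketch of error $\epsilon/4$ with message lengths $s_1,s_2\ge1$ gives an $(\epsilon,N)$-scheme with model specifications of $O(s_1\log(N/\epsilon))$ bits and task specifications of $O(s_2\epsilon^{-2}\log^2(N/\epsilon))$ bits. The user needs $O(\epsilon^{-2}\log N)$ examples.*

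**Theorem 5.** *Every $K$-bounded $\theta_0$ has an $(\epsilon,N)$-scheme with model specifications of $O(n\epsilon^{-2}\log^2(N/\epsilon))$ bits and task specifications of $O((n+\epsilon^{-2})\epsilon^{-2}\log^3(N/\epsilon))$ bits. A model specification consists of rounded copies of $\delta$ and of matrices $B_l=\Delta_lA_l^\top$, where the $A_l$ are shared random matrices with $\lceil\epsilon^{-2}\rceil$ rows.*

Under the hypotheses of Theorem 3, and for $d\ge n+\epsilon^{-2}$, the optimal length of a model specification therefore lies between
$$\frac{c\,n}{\epsilon^2\log n}\qquad\text{and}\qquad\frac{C\,n\log^2(N/\epsilon)}{\epsilon^2}.$$

### 3.3 The Role of Depth

Both the nonlinearity and the second hidden layer are needed in Theorem 3.

**Theorem 6.** *For tangent models of any $K$-bounded network, and for the models themselves when $L=1$, there is an $(\epsilon,N)$-scheme in which all specifications have $\mathrm{poly}(1/\epsilon)\log^2N$ bits, independently of $n$ and $d$.*

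The logarithm in Theorem 3 also cannot be removed.

**Theorem 7.** *Every $K$-bounded $\theta_0$ with $L=2$ and $n\ge4$ has an $(\epsilon,N)$-scheme in which all specifications have at most $C_\epsilon\frac{n\log\log n}{\log n}\log^2N$ bits.*

## 4 Analysis

**Specification design.** Theorem 3 covers any finite-precision specification, including reduced kernel mean embeddings and parameter vectors obtained by fine-tuning a different, smaller network. The width in the bound is that of the models being described. A specification space of fixed size therefore cannot give worst-case guarantees for ever wider dense backbones.

**The NTK assumption.** At fixed small $\epsilon$, a dense network needs $\Omega(n/\log n)$ bits, while its own linearization needs $O(1)$. An analysis confined to tangent models cannot detect this cost.

**Privacy.** Shi et al. (2026) regard compression as a source of privacy. Theorem 3(b) limits this protection. On the hard tasks, an accurate scheme discloses an $\Omega(1/\log n)$ fraction of the information in the user's example.

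**Scope.** The lower bound holds for every dense backbone, but it is a worst case over updates and tasks. It is compatible with good empirical results for much shorter specifications. Our upper bounds concern length: they do not use cosine similarity and do not claim privacy or fast search.

## 5 Related Work

**Learnware.** Reduced kernel mean embeddings were developed by Wu et al. (2023) and Zhou and Tan (2024), and their privacy was studied by Lei et al. (2024). Parameter vector specifications are due to Tan et al. (2025) and Shi et al. (2026). These works analyze particular specifications, whereas Theorem 3 constrains all of them.

**Network Compression.** Theorem 5 is a direct application of random projection (Alon et al., 1999) in the LoRA format (Hu et al., 2022). The tangent case of Theorem 6 is standard inner-product sketching. We include both as benchmarks for the lower bound. Arora et al. (2018) compress networks under noise-stability assumptions. Daniely and Granot (2019) bound approximate description lengths of smooth deep networks near initialization.

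Daniely and Granot (2024) obtain nearly width-independent descriptions for one hidden layer, which is the closest precedent for Theorem 6. Their encoder knows the set of possible inputs, and their decoder sees the input in full. They, and Magen and Shamir (2023), prove size-dependent lower bounds using specially constructed nonlinearities that do not act entrywise. The lower bounds of Vardi et al. (2022) control only operator norms. Theorem 3 uses ordinary ReLUs, updates of bounded Euclidean norm, and any dense backbone. Guo (2026) counts the bits beyond the NTK needed to predict the training of a shallow network, and David et al. (2026) measure compressed adapter sizes empirically.

**Communication and Estimation.** Gopalan et al. (2025) study the communication needed to estimate expectations of general two-party functions. Our hard distribution is inspired by the XOR-lifted Forrelation problem of Girish et al. (2021), for which Girish et al. (2023) prove an interactive lower bound of $\tilde\Omega(n^{1/3})$. Lemma 2 combines the hypercontractive method of Gavinsky et al. (2007) with the restriction argument of Chattopadhyay et al. (2019).

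Moment matching, and unbiased estimation of approximations to $|t|$, come from Lepski et al. (1999) and Cai and Low (2011). Coordinated sampling for inner products appears in Daliri et al. (2024). Our contribution is to realize a moment-matching problem inside an arbitrary dense network, and to show that it governs specification length.

## 6 Conclusion and Discussions

For bounded fine-tuning of dense ReLU networks, a second hidden layer raises the worst-case specification length from a constant to nearly the width. When the input dimension is large enough, the low-rank size used by PAVE is optimal for model specifications up to logarithmic factors. We have not determined the exact logarithmic factors, particularly for $L\ge3$, or the optimal dependence of task specifications on $\epsilon$. It also remains to identify properties of practical tasks that permit shorter specifications. Theorem 3 shows that norm bounds and random pre-trained weights are not enough.

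## A Details on the lower bound

We use two published results.

- **Hypercontractivity** (O'Donnell, 2014). For $\mu:\{\pm1\}^I\to\mathbb R$ and $0\le\rho\le1$, we have $\big(\sum_T\rho^{2|T|}\hat\mu(T)^2\big)^{1/2}\le\|\mu\|_{1+\rho^2}$.
- **Restricted invertibility** (Bourgain and Tzafriri, 1987). If a matrix has $m$ unit rows $v_i$ and operator norm at most $\Lambda$, then some set $I$ of at least $c_*m/\Lambda^2$ rows satisfies $\|\sum_{i\in I}a_iv_i\|\ge c_*\|a\|$ for all $a$. Here $c_*>0$ is absolute.

### A.1 Proof of Lemma 1

Write $\int$ for the uniform average over the circle. Let
$$F(\phi)=\sum_{|t|<k}(k-|t|)e^{\mathrm it\phi}=\frac{\sin^2(k\phi/2)}{\sin^2(\phi/2)},\qquad F^2=\sum_{|t|\le2k-2}a_te^{\mathrm it\phi}.$$
All $a_t$ are nonnegative, and
$$a_0=\frac{2k^3+k}3\in\Big[\frac{2k^3}3,k^3\Big],\qquad\sum_{t\text{ even}}a_t=\frac{F(0)^2+F(\pi)^2}2\ge\frac{k^4}2.$$

Let $\pi_\pm$ be the law of $k\sin\phi$ when $\phi$ has density $F^2(1\mp\cos4k\phi)/a_0$. For $0\le m\le k$, the trigonometric polynomial $F^2\sin^m\phi$ has degree less than $4k$, so it is orthogonal to $\cos4k\phi$. Hence $\pi_\pm$ are symmetric probability laws with equal moments up to order $k$. Since $F^2\sin^2\phi\le4F$ and $\int F=k$, their second moment is at most $4k^3/a_0\le6$.

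The Fourier coefficient of $|\sin\phi|$ at $t$ is $-2/(\pi(t^2-1))$ for even $t$ and zero for odd $t$. Therefore
$$\mathbb E_{\pi_+}|g|-\mathbb E_{\pi_-}|g|=\frac{2k}{a_0}\sum_{t\text{ even}}\frac{2a_t}{\pi((4k-t)^2-1)}\ge\frac{2k}{k^3}\cdot\frac{k^4}{36\pi k^2}=\frac1{18\pi}.$$
By symmetry, the gap for $\sigma$ is at least $1/(36\pi)>1/120$. □

### A.2 Proof of Lemma 2

Put $\rho=2\|\zeta\|_\infty\le1$ and $\zeta_i'=\zeta_i/(1-|z_i|)$, so that $|\zeta_i'|\le\rho$. Then
$$1+(z_i+\zeta_i)U_iV_i=|z_i|\big(1+\mathrm{sign}(z_i)U_iV_i\big)+(1-|z_i|)\big(1+\zeta'_iU_iV_i\big).$$
Thus $H(z+\zeta)$ is an average over the following random restriction. Independently with probability $|z_i|$, freeze $V_i$ to a uniform sign and freeze $U_i$ to $\mathrm{sign}(z_i)V_i$.

Let $\mu',\psi'$ be the restricted functions. By Cauchy–Schwarz and hypercontractivity, the quantity being averaged has modulus
$$\Big|\sum_T\hat\mu'(T)\hat\psi'(T)\prod_{i\in T}\zeta_i'\Big|\le\|\mu'\|_{1+\rho^2}\le\big(2^{s\rho^2}\,\mathbb E\mu'\big)^{1/(1+\rho^2)}.$$
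The average of $\mathbb E\mu'$ over restrictions is $\mathbb E\mu\le1$. Jensen's inequality now gives $|H(z+\zeta)|\le2^{s\rho^2}$. □

### A.3 Proof of Theorem 3

*Proof.* We construct a random task and two random models, show that a hidden sign determines the better model, and show that finding this sign requires much information. Throughout, $n$ is large in terms of $K$ and $L$. No constant depends on $r$.

**Step 1. Controllable neurons.** Apply restricted invertibility to the normalized rows of $W_1^0$ at the neurons in the definition of density, and discard one selected index. This gives a set $I$ with $cn\le|I|<d$ such that the submatrix $Q$ of $W_1^0$ with rows in $I$ is onto. Its pseudoinverse satisfies $\|Q^+\|\le C$.

Let $W$ be the submatrix of $W_2^0$ with columns in $I$. In this proof, $W_j$ denotes its $j$-th row. We have $\sum_j\|W_j\|_1\ge cn^{3/2}$ and $\|W_j\|_1\le K\sqrt n$. So, for some constant $c_1>0$, the set $J=\{j:\|W_j\|_1\ge c_1\sqrt n\}$ has at least $c_1n$ elements.

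Let $S\in\mathbb R^{I\times n}$ have $j$-th column $\mathrm{sign}(W_j)/\|W_j\|_1$ for $j\in J$, and zero otherwise. Then
$$|S_{ij}|\le\frac1{c_1\sqrt n},\qquad(WS)_{jj}=1\quad(j\in J),\qquad\|WS\|_F^2\le Cn.\tag{2}$$

If $r=1$, choose a unit vector $e_1\in\ker Q$. Otherwise $r\le d-n$, and we choose orthonormal $e_1,\dots,e_r\in\ker W_1^0$. In both cases $Qe_a=0$ and $\|W_1^0e_a\|\le K/\sqrt r$ for all $a$.

**Step 2. The random instance.** Fix $a\in[r]$. Let $k=\lceil4\log n\rceil$ and take $\pi_\pm$ from Lemma 1. Let $R\ge1$ be a constant to be chosen in Step 3, and put $\alpha=R^{-4}$. Draw the following variables.

- A uniform hidden sign $b$.
- Independent $\eta_j$ for $j\in J$, equal to $+1$ or $-1$ with probability $\alpha/2$ each, and to $0$ otherwise. Set $\eta_j=0$ outside $J$.
- Conditionally independent $g_j\sim\pi_{b\eta_j}$ where $\eta_j\ne0$. Set $g_j=0$ elsewhere.
- Conditionally independent pairs of signs $(U_i,V_i)$, $i\in I$, with uniform marginals and $\mathbb E\,U_iV_i=z_i$, where $z=z(g)=\frac12\sin(2RSg)$ entrywise.
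- Vectors $V^1,\dots,V^r\in\{\pm1\}^I$, where $V^a=V$ and the others are independent and uniform.

Each of $U$ and $V$, taken alone, is uniform and independent of $(b,\eta,g)$.

The task is the point mass at $(x,+1)$, where
$$x=\lambda\Big(e_a+\frac{Q^+U}{2\sqrt{rn}}\Big).$$
The constant $\lambda>0$ is chosen so that $\|x\|\le(K+1)^{-L-1}$. Every model then has $|f|\le1$ at $x$, so its risk is $1-f$.

The two models $\tau_+,\tau_-$ have the same hidden layers. Padding vectors with zeros outside $I$, set
$$\Delta_1=\frac1{2\sqrt{rn}}\sum_{a'=1}^rV^{a'}e_{a'}^\top,\qquad\Delta_2=0 .$$
Let $q_2=\eta/\sqrt n$. For $3\le l\le L$, let $q_l$ have entries $+1$ and $-1$ at an independent, uniformly random ordered pair of distinct coordinates, and zeros elsewhere. With $\gamma=1/(4L)$, set
$$\Delta_l=\gamma q_lq_{l-1}^\top\quad(3\le l\le L),\qquad\delta_\pm=\pm\gamma q_L .$$
Both models are admissible, because $\|\tau_\pm\|^2\le\frac14+4\gamma^2L\le1$.

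**Step 3. The second layer detects $b$.** Put $\nu=\lambda/(2\sqrt{rn})$. The vector $Q^+U$ is orthogonal to every $e_{a'}$, so $h_1=\nu\sigma(U+V)$ on $I$. Outside $I$, the vector $h_1$ depends only on $U$ and has norm at most $\|W_1^0x\|\le C\nu\sqrt n$. Hence $h_2=\nu\sigma(G)$, where
$$G=W\sigma(U+V)+\beta(U),\qquad\|\beta(U)\|\le C\sqrt n .$$
By (1),
$$2G-Rg=\big[W(\mathbf 1+U)+2\beta(U)\big]+WV+W(U\circ V-z)+W(z-RSg)+R(WSg-g).$$
Condition on $b$. We claim that each of the five terms $\xi$ on the right satisfies $\mathbb E\sum_j|\eta_j||\xi_j|\le C\alpha n$, with $C$ independent of $R$.

- Each of the first two terms has norm at most $C\sqrt n$ and is independent of $\eta$. This gives the claim for them.
- Given $(\eta,g)$, each coordinate of the third term is centered, with variance at most $K^2$. Its contribution is at most $K\alpha n$.
- For the fourth term, $|z_i-R(Sg)_i|\le R^2(Sg)_i^2$. The $g_j$ are independent and symmetric, with $\mathbb Eg_j^2\le6\alpha$ and $\mathbb Eg_j^4\le6\alpha k^2$. By (2), once $n\ge k^2/\alpha$,
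$$\mathbb E(Sg)_i^4\le C(\alpha^2+\alpha k^2/n)\le C\alpha^2.$$
Cauchy–Schwarz bounds the contribution by $\sqrt{\alpha n}\cdot CR^2\alpha\sqrt n=C\alpha n$.
- For $j\in J$, the coordinate $(WSg-g)_j=\sum_{j'\ne j}(WS)_{jj'}g_{j'}$ is independent of $\eta_j$. The second moments of these coordinates sum to at most $6\alpha\|WS\|_F^2\le C\alpha n$. The fifth contribution is thus at most $CR\alpha^{3/2}n\le C\alpha n$.

By Markov's inequality, with probability at least $0.95$,
$$\sum_j|\eta_j|\,|2G_j-Rg_j|\le C_1\alpha n,$$
where $C_1$ does not depend on $R$.

By Lemma 1, $b\sum_j\eta_j\sigma(g_j)$ has mean at least $c_1\alpha n/240$ and variance at most $6\alpha n$. It therefore exceeds $c_1\alpha n/300$ with probability at least $0.99$. Fix $R\ge300(C_1+2)/c_1$. Since $\sigma$ is $1$-Lipschitz and positively homogeneous, with probability at least $0.94$,
$$b\langle q_2,h_2\rangle=\frac{\nu}{\sqrt n}\,b\sum_j\eta_j\sigma(G_j)\ge\alpha\nu\sqrt n .\tag{3}$$

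**Step 4. Later layers preserve the signal.** Put $T_l=\langle q_l,h_l\rangle$. For $l\ge3$,
$$T_l=\sigma(\beta_l+\gamma T_{l-1})-\sigma(\beta_l'-\gamma T_{l-1}),$$
where $\beta_l,\beta_l'$ are the coordinates of $W_l^0h_{l-1}$ selected by $q_l$. As $\sigma(t)-\sigma(-t)=t$, this gives
$$|T_l-\gamma T_{l-1}|\le|\beta_l|+|\beta_l'|.$$
The vector $h_{l-1}$ is independent of $q_l$ and has norm at most $C\nu\sqrt n$. The right side therefore has mean at most $C\nu$. So $|T_L-\gamma^{L-2}T_2|\le C\nu$ with probability at least $0.99$.

Combining this with (3), with probability at least $0.9$,
$$\mathcal L_P(\tau_{-b})-\mathcal L_P(\tau_b)=2\gamma\,bT_L\ge\gamma^{L-1}\alpha\nu\sqrt n>\frac{\epsilon_0}{\sqrt r},$$
where $\epsilon_0=\gamma^{L-1}\alpha\lambda/4$. The definition of $r$ gives $\epsilon_0/\sqrt r\ge\epsilon$. Hence an $(\epsilon,2)$-scheme selects $\tau_b$ with probability at least $0.9\cdot\frac23=0.6$.

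**Step 5. Finding $b$ requires information.** Let $M$ be a random variable that includes $\eta$, and whose conditional law given $(b,\eta,g,U,V)$ depends only on $(\eta,V)$. Suppose that $b$ can be guessed from $(M,U)$ with probability at least $0.6$. We claim that
$$\mathrm I(V;M)\ge c\,n/\log n.\tag{4}$$
By symmetry, the claim also holds with $U$ and $V$ exchanged.

Let $\psi_M(U)\in[-1,1]$ be the expected guess. Let $\mu_M$ be the density of $V$ given $M$, relative to the uniform law. The law of $(V,M)$ does not depend on $b$. Set
$$\rho=\frac{4Rk}{c_1\sqrt n}\le\frac12,\qquad s=\frac{k}{8\rho^2}=\frac{c_1^2n}{128R^2k}.$$
We have $\mathbb E\log\mu_M(V)=\mathrm I(V;M)$. The negative part of $\log\mu_M(V)$ has mean at most one, because $t\log(1/t)\le1$. Therefore
$$\Pr[\mu_M(V)>2^s]\le(\mathrm I(V;M)+1)/s.\tag{5}$$

Let $H_M$ be the polynomial of Lemma 2 for the functions $\mu_M\mathbf 1[\mu_M\le2^s]$ and $\psi_M$. Given $g$, the pair $(U,V)$ has density $\prod_i(1+z_iU_iV_i)$. Bayes' rule thus gives
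$$\mathbb E\big[\psi_M(U)\mathbf 1[\mu_M(V)\le2^s]\ \big|\ b\big]=\mathbb E_M\,\mathbb E_{g\mid\eta,b}\,H_M(z(g)).\tag{6}$$

Fix $M$, and fix real values for all coordinates of $g$ except $g_j=t$. Then $\varphi(t)=H_M(z(g))$ is an entire function. For complex $|t|\le2k$, each argument of the sine moves by at most $\rho$ from its real value at $t=0$, by (2). Since $|\cos|\le2$ within distance one of the real axis, $z(g)$ also moves by at most $\rho$ in each coordinate. Lemma 2 gives
$$|\varphi(t)|\le2^{4s\rho^2}=2^{k/2}\qquad(|t|\le2k).$$
By Cauchy's estimates, on $[-k,k]$ the function $\varphi$ differs from its Taylor polynomial of degree $k$ by at most $2^{k/2}\sum_{m>k}2^{-m}\le n^{-2}$.

The first $k$ moments of $\pi_\pm$ agree, so switching the law of $g_j$ changes the expectation by at most $2n^{-2}$. Switching the coordinates one at a time shows that the two values of (6) differ by at most $2/n$. Together with (5),
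$$0.4\le\mathbb E[\psi_M(U)\mid b=1]-\mathbb E[\psi_M(U)\mid b=-1]\le\frac2n+\frac{2(\mathrm I(V;M)+1)}s .$$
This proves (4).

**Step 6. The two specifications.** Let $Z$ consist of the seed, $\eta$ and $q_3,\dots,q_L$.

For (a), let $M$ consist of $Z$ and the two model specifications, each of $s_1$ bits. The task is determined by $a$ and $U$, so (4) applies for every $a$. The joint law of $(V^1,\dots,V^r,M)$ is the same for all $a$. Also, the $V^a$ are independent of one another and of $Z$. Hence
$$2s_1\ge\mathrm I(V^1,\dots,V^r;M)\ge\sum_{a=1}^r\mathrm I(V^a;M)\ge c\,nr/\log n .$$

For (b), run the construction with $r=1$, and let $M$ consist of $Z$ and the task specification. Both models are determined by $(Z,V)$, so the exchanged form of (4) gives $\mathrm I(U;M)\ge cn/\log n$. The map $U\mapsto x$ is injective. The variables $\eta,q_3,\dots,q_L$ are independent of $U$, the seed and the task specification taken together. Thus $\mathrm I(U;M)$ is the conditional mutual information in (b), and it is at most the length of the task specification. Finally, $U$ has entropy $|I|\le n$. □

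## B Details on the upper bounds

We construct point sketches of error $O(\epsilon)$ and then rescale $\epsilon$. Whenever Markov's inequality bounds a norm, an error or a list length, we choose constants so that the total failure probability is below $1/3$. A message that would exceed its budget counts as a failure.

For $1\le p\le m$, an integer vector in $\mathbb Z^m$ with at most $p$ nonzero entries and squared norm at most $D$ can be encoded in
$$O\big(p\log(2m/p)+p\log(2+D/p)\big)\tag{7}$$
bits. This follows by choosing a support and applying a volume bound. In this appendix, $r=\lceil\epsilon^{-2}\rceil$.

### B.1 Proof of Lemma 4

Losses are bounded by a constant. By Hoeffding's inequality, $T=O(\epsilon^{-2}\log N)$ examples make all $N$ empirical risks accurate within $\epsilon/4$ with probability $0.9$.

The parties run $O(\log(NT))$ independent copies of the point sketch, using the same copies for all models and examples. The user also sends her labels. Taking medians, the LDS estimates all $NT$ outputs within $\epsilon/4$ with probability $0.9$. The loss is $1$-Lipschitz, so the minimizer of the estimated risk has regret at most $\epsilon$. □

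### B.2 Proof of Theorem 5

Let the $A_l$ have $r$ rows and independent uniform entries $\pm1/\sqrt r$. For fixed $\Delta$ and $h$, expanding the squares gives
$$\mathbb E\|Ah\|^2=\|h\|^2,\qquad\mathbb E\|\Delta A^\top Ah-\Delta h\|^2\le\frac2r\|\Delta\|_F^2\|h\|^2.\tag{8}$$
The developer sends $B_l=\Delta_lA_l^\top$ and $\delta$. The user sends $W_1^0x$ and $A_1x$. Each object is rounded to Euclidean accuracy $\epsilon$. All have bounded expected squared norm, so by (7) the messages take $O(nr\log(1/\epsilon))$ and $O((n+r)\log(1/\epsilon))$ bits.

The LDS evaluates the network with weights $W_l^0+B_lA_l$ from these rounded data, obtaining activations $\tilde h_l$. Let $E_l=(\mathbb E\|\tilde h_l-h_l\|^2)^{1/2}$. By (8), $E_1\le C\epsilon$. For $l\ge2$, the matrix $A_l$ is independent of $\tilde h_{l-1}$, so (8) also gives
$$E_l\le(K+1)E_{l-1}+C\epsilon(\|h_{l-1}\|+E_{l-1}).$$
Thus the output has root mean square error $O(\epsilon)$. Markov's inequality and Lemma 4 complete the proof. □

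### B.3 Proof of Theorem 6

**Tangent models.** The gradient has bounded norm. The developer sends $A\tau$, and the user sends $A\nabla_\theta f(x,\theta_0)$ and $f(x,\theta_0)$, all rounded. Apply (8) with $\Delta=\tau^\top$, and then Lemma 4.

**One hidden layer.** We allow the head $w$ to be any vector of bounded norm known to the developer.

**Step 1. Reducing the input.** The user sends $x'$, a rounding of $A_1x$ to accuracy $\epsilon$. Put $u=W_1^0x$, $B=\Delta_1A_1^\top$ and $v=Bx'$. By (8), we may condition on
$$\|x'\|\le C_0,\qquad\|B\|_F\le C_0,\qquad\|v-\Delta_1x\|\le C\epsilon.\tag{9}$$
It remains to estimate $\sum_iw_i\sigma(u_i+v_i)$. From here on, $B_i$ denotes row $i$ of $B$.

**Step 2. Coordinated sampling.** Draw shared independent uniform variables $t_i\in[0,1]$. For $a\ne0$, define
$$\xi_i(a)=\frac{\mathbf 1[t_i\le pa^2]}{\min(1,pa^2)},\qquad\mathbb E\,\xi_i(a)=1,\qquad\operatorname{Var}\xi_i(a)\le\frac1{pa^2}.\tag{10}$$
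Set $\xi_i(0)=0$; this value will only multiply zero. Let $p=r$ and $a_i^2=w_i^2+\|B_i\|^2$. The estimator
$$\sum_i\Big(w_i\sigma(v_i)\,\xi_i(a_i)+w_i\big[\sigma(u_i+v_i)-\sigma(v_i)\big]\,\xi_i\big(\min(a_i,|u_i|)\big)\Big)$$
is unbiased. Its two coefficients are at most $C_0a_i^2$ and $a_i|u_i|$ in absolute value. Its variance is therefore at most $(C/p)\sum_i(a_i^2+u_i^2)=O(\epsilon^2)$.

**Step 3. Encoding.** Use a shared random hash function with $Cp^2$ values. For each $i$ with $t_i\le pa_i^2$, the developer sends the hash of $i$, the number $t_i$, and $(w_i,B_i)/\sqrt{t_i}$. For each $i$ with $t_i\le pu_i^2$, the user sends the hash of $i$ and $u_i/\sqrt{t_i}$.

Except with small constant probability, the lists have $O(p)$ entries, distinct listed indices have distinct hashes, and all listed numbers are $O(1)$. The last assertion follows by summing $\Pr[(a_i^2+u_i^2)/t_i>D]\le(a_i^2+u_i^2)/D$ over $i$.

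By homogeneity, each sampled term equals its coefficient, evaluated at the rescaled numbers, times $\max(t_i,1/(pm^2))$. Here $m\ge p^{-1/2}$ is the rescaled argument of $\xi_i$. This expression is Lipschitz with constant $\mathrm{poly}(p)$, so $O(\log(1/\epsilon))$ bits per number suffice. Both messages have $\mathrm{poly}(1/\epsilon)$ bits, and Lemma 4 applies. □

### B.4 Proof of Theorem 7

By Theorem 5, we may assume that $n$ is large in terms of $\epsilon$ and $K$. We estimate complex exponentials of the second-layer inputs without bias, and show that the errors cancel across neurons.

**Step 1. Removing the low-dimensional parts.** Define $x',u,B$ as in (9). A truncated singular value decomposition gives $\|\Delta_2-B'A'\|\le\epsilon$, where $A'$ has $r$ orthonormal rows and $\|B'\|_F\le1$.

Each coordinate of $A'h_1$, as well as $\langle w,W_2h_1\rangle$, is the output of a one-hidden-layer network whose bounded head the developer knows. By Appendix B.3 and medians, $C_\epsilon$ bits let the LDS estimate $\langle w,W_2h_1\rangle$ within $\epsilon$ and find $x''$ with $\|x''-A'h_1\|\le\epsilon$. Condition on success.

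Round the entries of $u,B,B',w$ to multiples of $\epsilon/\sqrt{nr}$, keeping the same names. Put
$$W=W_2^0,\qquad v=Bx',\qquad h=\sigma(u+v),\qquad v'=B'x'',\qquad g=Wh+v'.$$
Then $g$ is within $O(\epsilon)$ of the true second-layer input. Since $\sigma(t)=(t+|t|)/2$, it suffices to estimate $\sum_jw_j|g_j|$. Below, $h_i$ denotes a coordinate of $h$.

**Step 2. Sampling the first layer.** Use (10) with fresh $t_i$ and
$$p=\frac{800K^2n}{\epsilon^2\ln n}.$$
The developer sends the rows $B_i$ with $t_i\le C_0^2p\|B_i\|^2$, and the user sends the entries $u_i$ with $t_i\le pu_i^2$, together with their positions. By (7), this takes at most $C_\epsilon n\log\log n/\log n$ bits. The LDS now knows $v_i$ whenever $t_i\le pv_i^2$.

For any known function $\chi:\mathbb R^2\to\mathbb C$, the LDS can compute
$$\begin{aligned}\mathcal E_i\chi={}&\chi(0,0)+[\chi(u_i,0)-\chi(0,0)]\,\xi_i(u_i)+[\chi(0,v_i)-\chi(0,0)]\,\xi_i(v_i)\\&+[\chi(u_i,v_i)-\chi(u_i,0)-\chi(0,v_i)+\chi(0,0)]\,\xi_i\big(\min(|u_i|,|v_i|)\big).\end{aligned}$$
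This is linear in $\chi$ and has mean $\chi(u_i,v_i)$. Suppose that $\chi$ is $D$-Lipschitz in each variable on $[-|u_i|,|u_i|]\times[-|v_i|,|v_i|]$. The three brackets are then bounded by $D|u_i|$, $D|v_i|$ and $2D\min(|u_i|,|v_i|)$, so
$$\|\mathcal E_i\chi-\chi(u_i,v_i)\|_{L^2}\le4D/\sqrt p.\tag{11}$$

Let $\chi_0(s,t)=\sigma(s+t)$. For $0<\omega\le\Omega:=\sqrt n/\epsilon$, define
$$E_j(\omega)=e^{\mathrm i\omega v_j'}\prod_i\mathcal E_i\big(e^{\mathrm i\omega W_{ji}\chi_0}\big)=e^{\mathrm i\omega g_j}\prod_i(1+X_{ji}),$$
where $X_{ji}=\mathcal E_i\big(e^{\mathrm i\omega W_{ji}(\chi_0-h_i)}\big)-1$. The $X_{ji}$ are centered and independent across $i$. Hence $\mathbb E\,E_j(\omega)=e^{\mathrm i\omega g_j}$.

**Step 3. The variance.** Put $Z_i=\mathcal E_i\chi_0-h_i$, $Y_{ji}=X_{ji}-\mathrm i\omega W_{ji}Z_i$ and $m_i=|u_i|+|v_i|$. For real $\lambda$, the function $t\mapsto e^{\mathrm i\lambda(t-h_i)}-\mathrm i\lambda t$ is $\lambda^2m_i$-Lipschitz on $[0,m_i]$. So (11) gives
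$$\|X_{ji}\|_{L^2}\le\frac{4\omega|W_{ji}|}{\sqrt p},\qquad\|Z_i\|_{L^2}\le\frac4{\sqrt p},\qquad\|Y_{ji}\|_{L^2}\le\frac{4\omega^2W_{ji}^2m_i}{\sqrt p}.$$

Fix $j,j'$ and let $y_i=\mathbb E\,X_{ji}\overline{X_{j'i}}$. Then $\sum_i|y_i|\le\kappa:=16K^2\omega^2/p\le0.02\ln n$. Comparing $\prod_i(1+y_i)$ with $\exp(\sum_iy_i)$ factor by factor gives
$$|\operatorname{Cov}(E_j,E_{j'})|=\Big|\prod_i(1+y_i)-1\Big|\le e^\kappa\Big(\Big|\sum_iy_i\Big|+\sum_i|y_i|^2\Big).$$
Let $\Gamma=\operatorname{diag}(\mathbb EZ_i^2)$. The last parenthesis is at most
$$\omega^2|(W\Gamma W^\top)_{jj'}|+\frac{16\omega^3}p\sum_im_i\big(W_{ji}^2|W_{j'i}|+|W_{ji}|W_{j'i}^2\big)+\frac{256\omega^4}{p^2}\sum_iW_{ji}^2W_{j'i}^2 .$$

Multiply by $|w_j||w_{j'}|$ and sum over $j,j'$, using the following bounds:

- $\|W\Gamma W^\top\|_F\le16K^2\sqrt n/p$.
- $\sum_j|w_j||W_{ji}|\le C$ for every $i$, and $\|m\|\le C$.
- $\|W\circ W\|\le K^2$, because all row and column sums of $W\circ W$ are at most $K^2$.

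For large $n$, the result is
$$\operatorname{Var}\Big(\sum_jw_jE_j(\omega)\Big)\le Cn^{0.02}\Big(\frac{\omega^2\sqrt n}p+\frac{\omega^3}p+\frac{\omega^4}{p^2}\Big)\le\omega^2n^{-0.46}.\tag{12}$$
For a single $j$, we also have $\operatorname{Var}E_j(\omega)\le\kappa e^\kappa$.

**Step 4. Recovering absolute values.** Define
$$\hat G_j=\frac2\pi\int_{1/n}^{\Omega}\frac{1-\operatorname{Re}E_j(\omega)}{\omega^2}\,d\omega .$$
Recall that $|t|=\frac2\pi\int_0^\infty(1-\cos\omega t)\,\omega^{-2}d\omega$. Thus $\mathbb E\hat G_j$ lies in $[0,|g_j|]$ and is within $g_j^2/n+2/\Omega$ of $|g_j|$.

Since $\|w\|_1\le C\sqrt n$ and $\|g\|\le C$, the sum $\sum_jw_j\hat G_j$ has bias $O(\epsilon)$. By (12) and Minkowski's inequality, its standard deviation is at most $n^{-0.23}\ln(n\Omega)=o(1)$. In the same way, the bound for a single $j$ gives
$$\mathbb E\sum_j\hat G_j^2\le\|g\|^2+\frac{Cn^{1.02}\ln^2(n\Omega)}p\le n^{0.03}.$$

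If $w=0$, there is nothing to estimate. Otherwise, the developer samples $\lceil\sqrt n\rceil$ independent indices $j$ with probabilities $w_j^2/\|w\|^2$. The message lists $\|w\|^2$ and the sampled triples $(j,w_j,B_j')$, at a cost of $C_\epsilon\sqrt n\log n$ bits.

The LDS averages $\|w\|^2\hat G_j/w_j$ over the sample. Given the $t_i$, this average is unbiased for $\sum_jw_j\hat G_j$, and its expected conditional variance is $O(n^{-0.47})$. We have obtained a point sketch of error $O(\epsilon)$ with the required length, and Lemma 4 completes the proof. □
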